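# The True Sample Complexity of Evolving Good Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a bandit problem in which new arms are made from old ones. In each round the player either pulls an arm or mutates it. A mutation creates a child whose mean differs from its parent's by an unobserved draw from an unknown distribution $\nu$. The goal is to recommend an arm whose mean exceeds that of the initial arm by $h$. For every $\nu$ on $[-1,1]$ we determine the sample complexity of this problem, up to polylogarithmic factors and an additive $h^{-2}$, by an explicit formula in the truncated moments of $\nu$. The lower bound covers all adaptive algorithms, including those that know $\nu$. The upper bound is attained by one anytime algorithm that knows neither $\nu$ nor $h$. Optimal algorithms must in general build on changes they have not verified. For symmetric mutations of size $\sigma$, a unit gain takes $\widetilde\Theta(\sigma^{-3/2})$ rounds, but $\widetilde\Omega(\sigma^{-3})$ rounds if no harmful change may be kept.

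## 1 Introduction

Finding a good option can be much cheaper than proving that it is good. Katz-Samuels and Jamieson [1] made this precise for a fixed pool of bandit arms. They proposed *unverifiable* sample complexity as a design criterion for adaptive data collection in general, including reinforcement learning.

In the applications that motivate them, such as drug and material design, the pool is rarely fixed. One modifies a promising candidate, measures the result, and modifies again. The question of verification then arises at every step: how much should be known about a change before building on it?

Suppose that each change moves the mean by $+\sigma$ or $-\sigma$ with equal probability, that measurements have unit variance, and that we want a total gain of $1$. Certifying one change takes about $\sigma^{-2}$ measurements, and $\sigma^{-1}$ changes are needed, for a total of $\sigma^{-3}$. Alternatively, we can stack $\sigma^{-1}$ changes without measuring anything. The mean moves by about $\sqrt\sigma$, and $\sigma^{-1}$ measurements reveal in which direction. Keeping the successful stacks brings the total down to $\sigma^{-3/2}$, although nearly half of the retained changes are harmful.

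There are many other strategies. One could maintain a population, run tournaments on weak evidence, or perform Bayesian inference over the whole family tree. This paper determines, for every distribution of changes, what the best strategy achieves, and gives one algorithm that nearly matches it.

### 1.1 Bandits with mutations

An *instance* is a distribution $\nu$ on $[-1,1]$. Initially there is one arm, the *root*, with mean $0$. In each round the player chooses an existing arm $v$ and does one of two things.

1. **Pull:** observe $\mu_v$ plus independent $\mathcal N(0,1)$ noise.
2. **Mutate:** create a child $v'$ with mean $\mu_{v'}=\mu_v+\xi_{v'}$. The *increment* $\xi_{v'}\sim\nu$ is independent of the past and is not observed.

After round $t$ the player recommends an existing arm $O_t$. The *lineage* of an arm is the path to it from the root. If only the root may be mutated, this is the usual infinite-armed bandit with reservoir $\nu$.

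**Definition 1.** The *$(h,\delta)$-unverifiable sample complexity* of an algorithm on $\nu$ is the smallest $t$ such that $\mathbb P(\mu_{O_s}\ge h\text{ for all }s\ge t)\ge1-\delta$.

This is a high-probability form of the SimplePAC criterion of [1]. Our benchmark is its minimum over all algorithms, including those tailored to $\nu$ and $h$.

Throughout, $\log x=\max(1,\ln x)$. The letters $c,C$ denote positive universal constants that may change between occurrences.

### 1.2 The complexity measure

For $\xi\sim\nu$ and a *scale* $b>0$, define

$$\alpha(b)=\frac{\mathbb E[\xi;\,|\xi|\le b]}{b},\qquad \beta(b)=\frac{\mathbb E[\xi^2;\,|\xi|\le b]}{b^2},\qquad \omega(b)=|\alpha(b)|+\beta(b),\qquad q(b)=\mathbb P(\xi>b).$$

Increments of size at most $b$ add up to a displacement of order $b$ after about $1/\omega(b)$ mutations. Set

$$\mathrm{up}(b)=\underbrace{\big(\alpha(b)+\tfrac12\beta(b)\big)_+}_{\text{many small steps}}+\underbrace{q(b)}_{\text{one large step}},\qquad 
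\mathrm{cost}(b)=1+\underbrace{\frac{\omega(b)}{b^2}}_{\text{small steps}}+\underbrace{\mathbb E[\xi^{-2};\,|\xi|>b]}_{\text{large steps}}.$$

Informally, $\mathrm{up}(b)$ is the rate per mutation at which gains of order $b$ appear. The quantity $\mathrm{cost}(b)$ is the number of rounds per mutation needed to track a lineage to precision $b$. Our complexity measure is

$$\mathcal H(h)=\inf_{b\in\{1,\frac12,\frac14,\dots\}}\ \max\Big(1,\frac hb\Big)\,\frac{\mathrm{cost}(b)}{\mathrm{up}(b)}. \tag{1}$$

### 1.3 Motivating examples

Each example follows by evaluating (1).

**Rare improvements.** Let $\xi=\Delta$ with probability $p\le1/4$ and $\xi=-\Delta$ otherwise. Then $\mathrm{up}(b)=0$ for $b\ge\Delta$, and $\mathcal H(h)\asymp (h/\Delta)\,p^{-1}\Delta^{-2}$ for $h\ge\Delta$. With $p=m/n$, each step costs the $\frac nm\Delta^{-2}$ of [1]. Here it is nearly optimal to solve one bandit problem after another.

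**Nearly neutral changes.** Let $\xi=\pm\sigma$ with mean $-\eta$, where $0\le\eta\le\sigma/4$. The best scale is of order $\min(\sqrt\sigma,\sigma^2/\eta)$, and

$$\mathcal H(1)\asymp\max\big(\sigma^{-3/2},\ \eta^3\sigma^{-6}\big).$$

A negative bias is harmless up to $\eta\approx\sigma^{3/2}$. Beyond that, the complexity grows cubically in $\eta$ until it reaches $\sigma^{-3}$.

**Small gains among failures.** Let $\xi=\sigma\le1/8$ or $\xi=-1$ with equal probability. Certifying each gain costs $\sigma^{-3}$ in total. Blind stacking also fails, since $k$ changes avoid a failure with probability only $2^{-k}$. Nevertheless $\mathcal H(1)\asymp\sigma^{-1}$, the same order as without noise. One should remove failures with cheap tests and let the gains accumulate untested.

A general $\nu$ can combine these behaviors across many scales.

### 1.4 Related work

**Good arms in a fixed pool.** Unverifiable sample complexity comes from active learning [2] and was brought to bandits in [1]. Zhao et al. [3] sharpened those bounds with a parameter-free algorithm. Related results cover infinite reservoirs [4, 5] and finding one arm above a threshold [6]. In these models, the quality of the available arms does not depend on what the player has already found.

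**Search in random trees.** Our means form a branching random walk. Searching such a tree is a classical problem [7, 8, 9] when values are observed exactly and branching is bounded. Here branching is unrestricted, and the difficulty comes from noise.

**Noisy hill climbing.** Probabilistic hill climbing [10] and racing [11] test candidates before selecting them. The theory of evolution strategies computes progress rates of particular algorithms under noise [12], and has long recognized that larger mutations improve the signal [13]. Closed-loop generation with noisy evaluations is studied in [14]. The model of independent additive changes also appears in work on A/B testing [15], where each change is tested separately. We know of no earlier instance-wise lower bound for our model that covers all algorithms.

**Techniques.** Our changes of measure are in the spirit of the Simulator [16]. The use of truncated moments to describe exit times of random walks is due to Pruitt [17]. The algorithm borrows backtracking from noisy search [18], checks on several time scales from interactive coding [19], and hedging from universal restarts [20].

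## 2 Lower bounds

The first theorem places no restriction on the algorithm. It may know $\nu$ and $h$, and it needs to succeed only at one time and with constant probability.

**Theorem 1.** *Let $\nu$ be any distribution on $[-1,1]$ and let $h>0$. If some algorithm satisfies $\mathbb P(\mu_{O_t}\ge h)\ge1/16$, then*

$$\mathcal H(h)\le C\,(t+h^{-2})\log^{26}(t+h^{-2}).$$

**Remark 1.** The term $h^{-2}$ cannot be dropped. If $\nu$ is the point mass at $h$, one mutation suffices, while $\mathcal H(h)\asymp h^{-2/3}$. A similar additive term appears in the lower bound of [1].

The main obstacle is that one pull carries information about every ancestor of the pulled arm, so samples cannot be charged to individual arms. We instead divide the tree into clusters that receive too few pulls for selection to act inside them. We then count, scale by scale, the arms that could improve on all their ancestors.

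The same tools show that verifying every step can square the sample complexity.

**Theorem 2.** *Let $\nu$ be uniform on $\{-\sigma,\sigma\}$, so that $\mathcal H(1)\asymp\sigma^{-3/2}$. Suppose that with probability at least $1/16$, $\mu_{O_t}\ge1$ and the lineage of $O_t$ has no negative increment. Then $t\ge c\,\sigma^{-3}/\log^3(1/\sigma)$.*

## 3 Algorithm

The algorithm keeps an incumbent arm and grows one line of descendants from it. The line is checked often at low precision and occasionally at high precision. A large loss is therefore removed quickly, a smaller loss is removed later, and changes well below the scale $b$ are left alone.

The subroutine $\mathrm{Diff}(v,v',s)$ pulls each of $v$ and $v'$ exactly $\lceil\lambda/s^2\rceil$ times. It returns the average for $v'$ minus the average for $v$. Let $\gamma=2^{-26}$, and let $C_0$ be a sufficiently large universal constant.

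> **Procedure** $\mathrm{Attempt}(v_0;b,w,d,N)$
>
> Start with the line $(v_0)$. For $i=1,\dots,N$:
>
> 1. If the line has fewer than $d$ arms after $v_0$, mutate its last arm and append the child.
> 2. Set $s=\max\{b,(w\,2^{e(i)})^{-1/2}\}$, where $2^{e(i)}$ is the largest power of two dividing $i$. When examined in this iteration, an arm $v\ne v_0$ is declared *low* if $\mathrm{Diff}(v_0,v,s)<-s/2$. The arm $v_0$ is never low.
> 3. Examine the last arm. If it is low, bisect the line to find a low arm $v$ whose parent $v'$ is not low. If moreover $\mathrm{Diff}(v',v,s)<-s/2$, *cut at $v$*: remove $v$ and all later arms from the line.
>
> Return the last arm of the line.

> **Algorithm 1** (input $\delta$)
>
> Let $O$ be the root, and always recommend the current $O$. For $T=2,4,8,\dots$:
>
> 1. Set $\lambda=C_0\log(T/\delta)$.
> 2. For each tuple $(b,w,d,N)$ of powers of two with $1/T\le b\le16$ and $1\le w,d,N\le T$, repeat the following for $T$ rounds, abandoning unfinished work at the end:
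>    - $v\leftarrow\mathrm{Attempt}(O;b,w,d,N)$;
>    - if $\mathrm{Diff}(O,v,\gamma b)\ge\gamma b/2$, set $O\leftarrow v$.

## 4 Upper bounds

**Theorem 3.** *Let $\delta\in(0,1)$, let $\nu$ be any distribution on $[-1,1]$, and let $h>0$ satisfy $\mathcal H(h)<\infty$. Put $L=\log((\mathcal H(h)+1/h)/\delta)$. The $(h,\delta)$-unverifiable sample complexity of Algorithm 1 is at most*

$$C\,\mathcal H(h)\,L^{10}.$$

*The same bound holds for any centered $1$-sub-Gaussian noise.*

**Remark 2.** Suppose any algorithm reaches level $h$ in $t$ rounds with probability $1/16$. By Theorems 1 and 3, Algorithm 1 reaches that level, and stays there, within $(t+h^{-2})\,\mathrm{polylog}(t,1/h,1/\delta)$ rounds. Thus populations, inference across relatives, and knowledge of $\nu$ together save at most a polylogarithmic factor once $t\ge h^{-2}$.

**Remark 3.** We have not optimized the constants or the powers of the logarithms. Both proofs use that the increment distribution is the same at every arm. Landscapes in which it depends on the parent are not covered.

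## Appendix A. Comparing scales

**Lemma 1.** *Let $b'=\Gamma b$ with $\Gamma\ge1$, and let $I=\mathbb E[\xi^{-2};\,b<|\xi|\le b']$. Then*

$$\frac{\omega(b)}{b^2}\le2\Gamma^4\frac{\omega(b')}{b'^2},\qquad I\le\Gamma^4\frac{\omega(b')}{b'^2},\qquad \tfrac12\,\mathrm{cost}(b')\le\mathrm{cost}(b)\le3\Gamma^4\,\mathrm{cost}(b').$$

*Proof.* On $\{b<|\xi|\le b'\}$ we have $|\xi|\le\xi^2/b$ and $\xi^{-2}\le\xi^2/b^4$. The first gives $|\alpha(b)|\le\Gamma|\alpha(b')|+\Gamma^2\beta(b')$, and clearly $\beta(b)\le\Gamma^2\beta(b')$. This proves the first two claims, which imply the upper bound on $\mathrm{cost}(b)$.

On the same event, both $|\xi|/b'^3$ and $\xi^2/b'^4$ are at most $\xi^{-2}$. Hence $\omega(b')/b'^2\le\omega(b)/b^2+2I$, which gives the lower bound. ∎

## Appendix B. Proof of lower bounds

We begin with the idea. Selection at scale $b$ needs about $b^{-2}$ pulls. After $T$ rounds, the well-examined part of the tree therefore consists of about $Tb^2$ pieces that behave like unselected random walks. At the scale that dominates the cost, these walks drift downward, so only a short stretch of each piece is close to its best ancestor. Only mutations in those stretches can produce progress.

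Fix $T$ larger than a universal constant, put $\Lambda=400\ln T$, and consider an algorithm that plays at most $T$ rounds. A *chain* is a sequence of non-root arms, each a child of the previous one. The *subtree* of an arm consists of the arm and its descendants.

### B.1 A single scale

Fix $b\in(0,1]$. Write $\alpha,\beta$ for $\alpha(b),\beta(b)$, and set $p=\nu([-b,b])$ and $n=\lceil(\Lambda b)^{-2}\rceil$.

- An arm is *small* if its increment lies in $[-b,b]$. A chain with $K$ small arms has *length* $x=K/p$, with $x=0$ if $K=0$.
- An arm is *heavy* if its subtree is pulled at least $n$ times during the game.
- The arms are divided into *clusters* as they are created. The root starts a cluster. A cluster is *open* until its arms have received $n$ pulls in total, and *closed* afterwards. A child joins its parent's cluster if that cluster is open, and starts a new cluster otherwise.

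While a cluster is open, it contains the subtree of each of its arms. At most $T/n$ clusters ever close.

**Lemma 2.** *With probability at least $1-T^{-8}$, every chain that lies in one cluster and has no increment above $b$ has total increment at most*

$$b\big(\Lambda+(\alpha+\beta/8)\,x\big),$$

*where $x$ is its length.*

*Proof.* If $\beta=0$, small increments vanish and the claim is trivial. Otherwise let $\ell=\lceil8\Lambda p/\beta\rceil$. Since $\beta\le p$, we have $\ell\le9\Lambda p/\beta$. A small increment has conditional mean $\bar\xi=\alpha b/p$ and conditional second moment $\beta b^2/p$.

Fix a round, and let $v_1$ be the arm created in it, if any. *Mark* an arm $v$ in the subtree of $v_1$ if it is small and the chain from $v_1$ to $v$ has at most $\ell$ small arms. For any $v$ in this subtree, let $Z_v$ be the sum of $\xi-\bar\xi$ over the marked arms of that chain. Let $E$ be the event that an arm with $|Z_v|>\Lambda b$ is created before the subtree receives its $n$th pull.

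Let $\mathbb Q$ be the law of the game in which a pull of any $v$ in the subtree has mean $\mu_v-Z_v$. Under $\mathbb Q$, the observations do not involve the values of the marked increments. Given the tree and the marks, each $Z_v$ is therefore a sum of at most $\ell$ independent centered variables. They are bounded by $2b$ and have total variance at most $9\Lambda b^2$. Bernstein's inequality and a union bound give

$$\mathbb Q(E)\le2Te^{-\Lambda/20}=2T^{-19}.$$

Stop the game when $E$ occurs, or just before the $n$th pull in the subtree, or at its end. Up to this time $\mathbb P$ and $\mathbb Q$ differ in at most $n-1$ Gaussian observations, each by a predictable shift of size at most $\Lambda b$. The likelihood ratio thus has second moment under $\mathbb Q$ at most $\exp((n-1)\Lambda^2b^2)\le e$. By Cauchy–Schwarz, $\mathbb P(E)\le(2eT^{-19})^{1/2}$. With probability at least $1-T^{-8}$, the event $E$ fails for every choice of the round.

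If a chain lies in one cluster, its last arm was created before the subtree of its first arm received $n$ pulls. Split the chain into at most $1+\beta x/(8\Lambda)$ subchains with at most $\ell$ small arms each. The centered small increments of each subchain sum to at most $\Lambda b$. Adding back their means contributes $\alpha bx$, and all other increments are negative. ∎

**Lemma 3.** *The heavy non-root arms can be partitioned into at most $2\Lambda^2b^2T$ chains, each lying in one cluster.*

*Proof.* The heavy arms form a tree with at most $T/n$ leaves, because the leaves have disjoint subtrees. This tree splits into at most $T/n$ descending paths. Every heavy arm belongs to a cluster that closes. Splitting the paths above the first arm of each such cluster adds at most $T/n$ pieces. ∎

**Lemma 4.** *Let $\mathcal P$ be a property of an arm that is determined before its increment is drawn, possibly using the hidden means. If $p>0$, then for every measurable $A\subseteq[-b,b]$,*

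$$\mathbb E\,\#\{\text{heavy arms with }\mathcal P\text{ and }\xi\in A\}\le\nu(A)\Big(\frac ep\,\mathbb E\,\#\{\text{heavy small arms with }\mathcal P\}+Te^{-\Lambda}\Big).$$

*Proof.* Condition on everything before the increment of an arm is drawn. Let $H(y)$ be the probability that the arm becomes heavy if its increment is $y$.

Until the $n$th pull in its subtree is requested, the observations depend on $y$ only through $y+g_1,\dots,y+g_{n-1}$, where $g_l$ is the noise of the $l$th such pull. For $y,y'\in[-b,b]$, the log-likelihood ratio of these variables is $\mathcal N(\theta^2/2,\theta^2)$ under $y$, with $\theta^2\le4/\Lambda^2$. It exceeds $1$ with probability at most $e^{-\Lambda}$. Hence

$$H(y)\le eH(y')+e^{-\Lambda}.$$

Integrate $y$ over $A$ with respect to $\nu$, average $y'$ over $\nu$ conditioned on $[-b,b]$, and sum over the rounds. ∎

### B.2 Combining the scales

Let $V=h/\mathcal H(h)$. By (1), every dyadic $b\le1$ satisfies

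$$\min(b,h)\,\mathrm{up}(b)\le V\,\mathrm{cost}(b). \tag{2}$$

Let $\Gamma$ be the power of two in $[2\Lambda,4\Lambda)$.

**Proposition 1.** *There are universal constants $c_*>0$ and $C_*\ge1$ with the following property. Let $a=\Gamma^{-J}$ for an integer $J\ge1$, and suppose that $T^{-1/2}\le a\le h$ and $V\le c_*a^3/\Lambda^8$. Suppose the algorithm pulls its output at least $(\Lambda a)^{-2}$ times. Then the largest mean $M$ on the lineage of the output satisfies*

$$\mathbb E\min(M,h)\le C_*\Lambda^3a^3T+hT^{-7}.$$

*Proof.* **Step 1: Notation.** Use the scales $b_j=a\Gamma^j$ for $0\le j\le J$. Note that $b_J=1$ and $J\le\Lambda$. A subscript or prefix $j$ refers to scale $b_j$. A $j$-heavy arm is $i$-heavy for all $i\ge j$, and the output's lineage is heavy at every scale. Let $\mathcal G$ be the event that Lemma 2 holds at all these scales, so that $\mathbb P(\mathcal G^c)\le T^{-7}$.

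The *deficit* $D(v)$ is the largest mean on the lineage of $v$, minus $\mu_v$. For $j\ge1$, an arm is *$j$-near* if its parent has deficit at most $2b_j$. It is a *$j$-jump* if its increment lies in $(b_{j-1},b_j]$. These definitions give

$$\text{a }j\text{-jump that is not }j\text{-near has deficit greater than }b_j. \tag{3}$$

A $j$-jump is *counted* if it is $j$-near and $j$-heavy. Let $R_j$ be the number of counted $j$-jumps, and let $R=\sum_jR_j$.

For $1\le j\le J$, define $W_j=\max\{1,\max_{i\ge j}\omega_i/b_i^2\}$. Applying Lemma 1 to consecutive scales gives

$$\max\{\mathrm{cost}(b_{j-1}),\,\mathrm{cost}(b_j)\}\le C\Lambda^5W_j. \tag{4}$$

**Step 2: The most expensive scale drifts downward.** Suppose $W_j=\omega_i/b_i^2$ for some $i\ge j$, so that also $W_i=W_j$. If $\alpha_i>-\beta_i/4$, then $\mathrm{up}(b_i)\ge\omega_i/5$. By (2) and (4), this would give

$$a\,\omega_i/5\le CV\Lambda^5\omega_i/b_i^2,$$

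and so $a^3\le C\Lambda^5V$. That is impossible when $c_*$ is small. Therefore $\alpha_i\le-\beta_i/4$, which implies

$$\alpha_i+\beta_i/8\le-\omega_i/10. \tag{5}$$

**Step 3: Few heavy arms are near.** Put $X=C(\Lambda^3T+\Lambda a^{-2}\,\mathbb ER)$ with $C$ large enough. We claim that for $1\le j\le J$ and $A\subseteq[-b_j,b_j]$,

$$\mathbb E\,\#\{j\text{-heavy, }j\text{-near arms with }\xi\in A\}\le\nu(A)\,X/W_j. \tag{6}$$

If $W_j=1$, this holds because there are at most $T$ mutations. Otherwise take $i$ from Step 2 and work on $\mathcal G$. Partition the $i$-heavy arms by Lemma 3, and delete the counted $l$-jumps with $l>i$. At most $2\Lambda^2b_i^2T+R$ chains remain.

Consider one of these chains that contains a $j$-near arm. Let $Q$ be the part running from its first $j$-near arm up to, but excluding, its last one. If $Q$ is nonempty, its final arm has deficit at most $2b_i$.

We show that $Q$ has no increment above $b_i$. Otherwise its last such arm is an uncounted $l$-jump with $l>i$. That arm is $l$-heavy, so it is not $l$-near, and by (3) its deficit exceeds $2\Lambda b_i$. By Lemma 2 and (5), the rest of $Q$ gains at most $\Lambda b_i$. The final deficit would then exceed $\Lambda b_i$, a contradiction.

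Lemma 2 therefore applies to $Q$. The total increment of $Q$ is at least $-2b_i$, because of the bound on its final deficit. By (5), its length is at most $10(\Lambda+2)/\omega_i$. Since $\omega_i\le2p_i$, the whole chain has at most $11\Lambda p_i/\omega_i$ arms that are $j$-near and $i$-small.

Off $\mathcal G$, the total number of such arms is at most $T\le2Tp_i/\omega_i$. Using $b_i^2T\ge1$, we obtain

$$\frac1{p_i}\,\mathbb E\,\#\{i\text{-heavy, }i\text{-small, }j\text{-near arms}\}\le\frac{C(\Lambda^3b_i^2T+\Lambda\,\mathbb ER)}{\omega_i}\le\frac{C(\Lambda^3T+\Lambda a^{-2}\,\mathbb ER)}{W_j}.$$

Now apply Lemma 4 at scale $b_i$. Its error term is at most $T/W_j$, because $W_j\le2T$. Since $j$-heavy arms are $i$-heavy, (6) follows.

**Step 4: The gain from jumps.** Take $A=(b_{j-1},b_j]$ in (6), and note that $\nu(A)\le\mathrm{up}(b_{j-1})$. With (2) and (4), this gives $\min(b_j,h)\,\mathbb ER_j\le C\Lambda^6VX$. Hence

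$$a\,\mathbb ER\le G:=\sum_{j=1}^J\min(b_j,h)\,\mathbb ER_j\le C\Lambda^7VX.$$

Substituting into the definition of $X$ yields $X\le C\Lambda^3T+C\Lambda^8a^{-3}VX$. For small $c_*$ the last term is at most $X/2$. As $X$ is finite,

$$X\le C\Lambda^3T\qquad\text{and}\qquad G\le C\Lambda^2a^3T. \tag{7}$$

**Step 5: The gain from small steps.** The value $M$ is the sum of the increases of the running maximum along the output's lineage. A jump that increases this maximum is counted. Therefore

$$\min(M,h)\le\sum_j\min(b_j,h)R_j+M_0,$$

where $M_0$ is the total increase caused by $0$-small arms.

Work on $\mathcal G$. Delete the counted jumps from the lineage and split it between $0$-clusters. Every cluster it meets is closed, so at most $\Lambda^2a^2T+R$ pieces remain. Within each piece, consider the maximal runs of consecutive $1$-near arms. These runs contain every arm that contributes to $M_0$. They contain no jumps, since a $1$-near jump on the lineage is counted.

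By Lemma 2 at scale $a$, every initial part of a run of length $x$ has total increment at most $a\Lambda+a\,\mathrm{up}(a)\,x$.

If a run does not begin its piece, the preceding arm is uncounted and not $1$-near. The deficit of that arm exceeds $b_1\ge a\Lambda$. This is immediate if its increment is at most $b_1$, and follows from (3) otherwise. Such a run thus raises the maximum by at most $a\,\mathrm{up}(a)\,x$. Summing over all runs,

$$M_0\le a\Lambda(\Lambda^2a^2T+R)+a\,\mathrm{up}(a)\sum_{\text{runs}}x.$$

By (6) with $j=1$ and $A=[-a,a]$, the last sum has expectation at most $X/W_1$. By (2) and (4), $a\,\mathrm{up}(a)\le C\Lambda^5VW_1$. Now (7) gives $\mathbb E[M_0;\mathcal G]\le C\Lambda^3a^3T$. Adding $G$ and $h\,\mathbb P(\mathcal G^c)$ completes the proof. ∎

### B.3 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Increments are at most $1$, so $h\le t$. Let $t_0=t+h^{-2}$ and $T=\lceil C_1t_0\log^{12}t_0\rceil$. Taking $C_1$ large makes $T/(\Lambda^{12}t_0)$ exceed any prescribed constant.

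Let $a=\Gamma^{-J}$ be the largest power of $1/\Gamma$ with $C_*\Lambda^3a^3T\le h/32$. Since $h\le T$, we have $J\ge1$, and

$$\frac{c\,h}{\Lambda^6T}\le a^3\le\frac hT\le h^3.$$

It follows that $a^6T^3\ge c\,h^2T/\Lambda^{12}\ge1$. Thus $T^{-1/2}\le a\le h$.

After round $t$, let the algorithm pull $O_t$ another $\lceil(\Lambda a)^{-2}\rceil$ times. It still uses at most $T$ rounds. If $V\le c_*a^3/\Lambda^8$, Proposition 1 would give $h/16\le h/32+hT^{-7}$, which is false. Hence $\mathcal H(h)=h/V\le C\Lambda^{14}T$. ∎

*Proof of Theorem 2.* By decreasing $c$, we may assume that $\sigma$ is small. We may also assume $\sigma^{-1}\le t\le\sigma^{-3}$. Apply Lemma 2 with $T=t$ and $b=\sigma$, so that $\alpha=0$ and $\beta=p=1$. With positive probability, its conclusion and the event in the theorem both hold.

A chain of $K$ positive increments inside one cluster then satisfies $K\le\Lambda+K/8$, so $K\le2\Lambda$. The lineage meets at most $1+\Lambda^2\sigma^2t$ clusters, since all but the last are closed. Therefore $\sigma^{-1}\le2\Lambda(1+\Lambda^2\sigma^2t)$, where $\Lambda\le C\log(1/\sigma)$. ∎

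## Appendix C. Proofs of upper bounds

We first show that an attempt reproduces a random walk from which the increments below $-b$ have been removed. We then choose parameters for which this walk makes progress.

A call $\mathrm{Diff}(v,v',s)$ is *accurate* if it is within $s/16$ of $\mu_{v'}-\mu_v$. An attempt from $v_0$ is *favorable* if it returns an arm with mean at least $\mu_{v_0}+\gamma b$, or if one of its calls is inaccurate.

Put $r(b)=\omega(b)+q(b)$ and $c_0=2^{-16}$. In this appendix, $p=\mathbb P(\xi\ge-b)$ for the scale $b$ used by the attempt. Let $S_1,S_2,\dots$ be the partial sums of independent draws from $\nu$ conditioned on $\xi\ge-b$, and define

$$\pi(b,d)=\mathbb P\Big(\max_{i\le d}|S_i|\le b/8,\ \ S_d\ge\gamma b\Big).$$

Let $\phi(y)=\min(y^2,b^2)$. For $|y|\le b/2$, expanding the square gives

$$\mathbb E[\phi(y+\xi)-\phi(y);\ \xi\ge-b]\le b^2r(b). \tag{8}$$

### C.1 Removing large losses

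**Lemma 5.** *Suppose $p>0$, $w\ge\mathrm{cost}(b)$ and $12d/p\le N\le24d/p$. Suppose also that $d=1$ or $d\,r(b)\le c_0p$. Then, conditionally on the past, $\mathrm{Attempt}(v_0;b,w,d,N)$ is favorable with probability at least $\pi(b,d)/2$.*

*Proof.* **Step 1: The main line.** Draw in advance the increments of the successive children of every potential arm of this attempt. Call an arm *bad* if its increment is below $-b$. Let $z_0=v_0$, and for $l\le d$ let $z_l$ be the first child of $z_{l-1}$ that is not bad.

The differences $\mu_{z_l}-\mu_{v_0}$ have the law of $(S_l)$. Let $E_1$ be the event that they satisfy the conditions defining $\pi(b,d)$.

The elder siblings of $z_1,\dots,z_d$ are bad, and their number and increments are independent of $E_1$. Define

$$Y=d+\sum_{\text{elder siblings }v}\Big(1+\frac2{w\xi_v^2}\Big).$$

Then $\mathbb EY=\frac dp\big(1+\frac2w\mathbb E[\xi^{-2};\xi<-b]\big)\le3d/p$. So the event $E_2=\{Y\le N\}$ has probability at least $3/4$ and is independent of $E_1$. From now on, condition on the main line and the elder siblings, and assume $E_1\cap E_2$.

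**Step 2: Losses are not masked.** Call the elder siblings and their descendants *side arms*. The *offset* of a side arm is its mean minus that of the last bad arm on its lineage, which may be the arm itself. Stop the attempt at the first inaccurate call, or when a side arm with offset outside $[-b/8,b/8]$ is created.

Before this time, a cut at $v$ requires $\xi_v<-7b/16$. Every non-bad arm created so far has increment at least $-b/4$. Hence cuts occur only at bad arms, and an arm that has a non-bad child is never mutated again. The side arms therefore form disjoint segments, each starting at a bad arm and extended only at its last arm.

Let $\Phi$ be the sum, over all segments created so far, of $\phi$ evaluated at the last offset. A new segment contributes $0$. By (8), each mutation increases $\Phi$ by at most $b^2r(b)$ in expectation. An offset outside $[-b/8,b/8]$ forces $\Phi\ge b^2/64$.

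If $d>1$, the probability of stopping because of an offset is thus at most $64Nr(b)\le1/4$. If $d=1$, side arms are never mutated, so this probability is zero.

**Step 3: The attempt finishes.** Suppose that the attempt is never stopped. Arms of the main line are then never removed. Suppose an elder sibling $v$ with increment $-\Delta$ is appended. Within at most $1+2/(w\Delta^2)$ iterations, counting the current one, there is an iteration with $b\le s\le\Delta$.

If $v$ is still present at that iteration, then $v$ and all later arms have mean at most

$$\mu_{v_0}+\frac b8-\Delta+\frac b8\le\mu_{v_0}-\frac{3s}4.$$

Here we used that each further segment contributes at most $-b+b/8<0$. These arms are all declared low when examined, and no arm of the main line is. Bisection therefore finds $v$, and the line is cut at $v$.

After at most $Y\le N$ iterations the line equals $(z_0,\dots,z_d)$, and it does not change again. The attempt is thus favorable with probability at least $\frac34\cdot\frac34\,\pi(b,d)$. ∎

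### C.2 Choosing the parameters

**Lemma 6.** *Let $b\le1$ be dyadic with $\mathrm{up}(b)>0$. There is a tuple $(b',w,d,N)$ of powers of two, with $cb\le b'\le16$, that satisfies the hypotheses of Lemma 5 at scale $b'$ and*

$$\frac{wN+b'^{-2}}{\pi(b',d)}\le C\log^2(1/b)\,\frac{\mathrm{cost}(b)}{\mathrm{up}(b)}.$$

*Proof.* Given $b'$ and $d$, take $w$ and $N$ to be the smallest admissible powers of two. Then $wN\le48\,\mathrm{cost}(b')\,d/p$. Let $\kappa=2^{-22}=16\gamma$ and $\ell=\log(1/b)$.

**Case 1: $q(\kappa b)\ge\mathrm{up}(b)/100$.** There is a dyadic $B\in[\kappa b,1/2]$ with

$$f:=\nu((B,2B])\ge q(\kappa b)/(C\ell).$$

Set $b'=32B$, and let $d$ be the largest power of two not exceeding $\max\{1,c_0p/r(b')\}$.

Consider the event that a specified one of the $d$ steps lies in $(B,2B]$, while the partial sums of the other steps stay in $[-B/4,B/4]$. By (8) at scale $b'$ and optional stopping, the second requirement fails with probability at most $128^2(d-1)r(b')/p\le1/4$. These $d$ events are disjoint, and each implies the event defining $\pi(b',d)$. Hence $\pi(b',d)\ge df/(2p)$.

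Since $p/d\le Cr(b')$, we get

$$\frac{wN+b'^{-2}}{\pi(b',d)}\le\frac Cf\Big(\mathrm{cost}(b')+\frac{q(b')}{B^2}\Big).$$

Now $q(b')\le C\ell f$ and $f/B^2\le4\,\mathrm{cost}(\kappa b)$. Lemma 1 gives $\mathrm{cost}(b')\le2\,\mathrm{cost}(\kappa b)\le C\,\mathrm{cost}(b)$. The right side is therefore at most $C\ell^2\,\mathrm{cost}(b)/\mathrm{up}(b)$.

**Case 2: $q(\kappa b)<\mathrm{up}(b)/100$.** Set $b'=b$, and omit the argument $b$ from $\alpha,\beta,\omega$. Since $q(b)\le q(\kappa b)$, we have $\alpha+\beta/2\ge0.99\,\mathrm{up}(b)>0$. It follows that

$$\mathrm{up}(b)\le2\omega,\qquad q(\kappa b)\le\omega/99,\qquad 4\alpha+3\beta\ge2\omega/3.$$

Put $\zeta=\xi/b$ and $p_1=\mathbb P(-1\le\zeta\le\kappa)$. For $\zeta\ge-1$ we have $e^{4\zeta}\ge1+4\zeta+3\zeta^2$. Therefore

$$5\kappa p_1\ge\mathbb E[e^{4\zeta}-1;\,-1\le\zeta\le\kappa]\ge4\alpha+3\beta-7q(\kappa b)\ge\omega/2. \tag{9}$$

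In particular, there is a power of two $d\ge1$ with $5\kappa<d\omega/p_1\le10\kappa$. It satisfies $d\,r(b)\le20\kappa p\le c_0p$.

With probability at least $1-d\,q(\kappa b)/p\ge1/2$, none of the $d$ steps exceeds $\kappa b$. Condition on this, and write $U_i=S_i/b$. The steps remain independent and identically distributed, and (9) gives

$$\mathbb Ee^{4U_d}\ge1+2\kappa.$$

For $1\le\theta\le1/\kappa$, the bound $e^y\le1+y+y^2$ for $y\le1$ shows that $\exp(\theta U_i-i\theta^2\omega/p_1)$ is a supermartingale. With $\theta=\kappa^{-1/2}$, the maximal inequality bounds the probability of gaining more than $1/8$ within $d$ steps by $e^{10-256}$.

Let $F$ be the event that the walk leaves $[-1/8,1/8]$ and ends with $U_d>0$. This requires such a gain, either from the start or from the first exit below. Hence $\mathbb P(F)\le2e^{-246}$. Cauchy–Schwarz and the supermartingale with $\theta=8$ give $\mathbb E[e^{4U_d};F]\le\kappa/2$.

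Let $\pi_0$ be the conditional probability of staying in $[-1/8,1/8]$ and ending at or above $\gamma$. Then

$$2\kappa\le\mathbb E[e^{4U_d}-1]\le\frac\kappa2+(e^{4\gamma}-1)+(e^{1/2}-1)\pi_0\le\kappa+\pi_0.$$

Thus $\pi(b,d)\ge\kappa/2$. Finally, $d/p\le1/\omega$ and $b^{-2}\le\mathrm{cost}(b)/\omega$. These give $wN+b^{-2}\le C\,\mathrm{cost}(b)/\mathrm{up}(b)$. ∎

### C.3 Proof of Theorem 3

Each call is inaccurate with conditional probability at most $2e^{-\lambda/1024}$. The stage with parameter $T$ makes at most $CT\log^4T$ calls. For large $C_0$, all calls in all stages are accurate with probability at least $1-\delta/2$. On this event the incumbent's mean never decreases, and each favorable attempt at scale $b'$ raises it by at least $\gamma b'$.

Choose $b$ attaining (1) within a factor of two. Since $\mathrm{cost}(b)\ge1$ and $\mathrm{up}(b)\le2$, we have $1/b\le4\mathcal H(h)/h$, so $\log(1/b)\le CL$. Take the tuple $(b',w,d,N)$ from Lemma 6. It suffices to have

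$$k=\lceil h/(\gamma b')\rceil\le C\max(1,h/b)$$

favorable attempts with this tuple.

Consider the first stage with $T\ge C_2\mathcal H(h)L^6$, where $C_2$ is a large constant. By Lemma 6, the tuple is among those tried in this stage. Since $\sum_{i\le N}2^{e(i)}\le N(1+\log_2N)$, one attempt and its final comparison use at most

$$C\lambda\,(wN+b'^{-2})\log^2T$$

rounds. For large $C_2$, Lemma 6 shows that at least $16(k+\log(2/\delta))/\pi(b',d)$ attempts are completed with this tuple.

By Lemma 5, each of them is favorable with conditional probability at least $\pi(b',d)/2$. A Chernoff bound shows that at least $k$ are favorable with probability at least $1-\delta/2$. This stage ends by round $CT\log^4T\le C\mathcal H(h)L^{10}$. With probability at least $1-\delta$, every recommendation from then on has mean at least $h$. ∎
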